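# On Exponential Mixing of Unsynchronised Coupled AIMD Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several AIMD networks become coupled when the agents base their back-off probabilities on finite averages of all their allocations. Ferraro et al. studied unique ergodicity for two resources that are forced to wait for each other. We remove the waiting, allow any number of resources, and prove that the continuous-time flow converges exponentially fast to a unique invariant measure, uniformly in the initial state. The convergence is not faster than exponential. We assume Lipschitz drop probabilities, bounded below on a spanning family of drop patterns that includes the full drop. We also assume either that the averaging window is long compared with the Lipschitz constant, or that the AIMD parameters are nonresonant. For arbitrary growth rates, a common decrease factor is nonresonant outside a set of Hausdorff dimension zero. The factor $1/2$ is nonresonant for almost all growth rates.

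## 1 Introduction

The additive-increase multiplicative-decrease (AIMD) algorithm lets agents share a resource using one signal, the announcement that capacity has been reached [6]. If they respond at random, with probabilities that depend on past averages, it can be used for distributed optimization [14]. Ergodicity then says that long-run service does not depend on how the network was started. A mixing rate says how soon the start is forgotten.

For one resource, ergodicity under finite averaging follows from the theory of iterated function systems [3, 14]. Alam et al. [1] stated an extension to several resources, and growing averages are considered in [2]. Ferraro et al. [9] pointed out that the contraction argument of [1] is erroneous. They changed the algorithm so that each of two resources stops after $N$ capacity events and waits for the other. Their main theorem asserts unique ergodicity of this synchronised algorithm, without a rate.

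This paper treats the algorithm without waiting, for $n\ge2$ agents and any number of resources. Theorem 9 gives a unique invariant measure, exponential convergence in real time, and the ergodic theorem along capacity events. The drop policy must be Lipschitz. It must also give positive probability to the full drop and to a family of drop patterns whose indicator vectors span $\mathbb R^n$. Under these assumptions the theorem covers all parameters when the window is long, and all windows when the parameters are nonresonant. Section 4 shows that resonance is rare.

Contraction alone cannot give this result, for three reasons. A shift between the clocks of two resources is never contracted. The order of events, and with it the drop probabilities, depends discontinuously on this shift. Finally, the noise is discrete, so there is no density to smooth the shift away. We show that near-simultaneous events are rare, and then use a Fourier estimate to square the distance between two copies of the flow.

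**Comment** (connection to earlier methods). Cancellation at high frequencies as a source of exponential mixing is due to Dolgopyat [7]; see [5] for expanding skew products with discontinuities. Lemma 3 is a relative of the estimates of Tsujii [13] and Khalil [12] on large Fourier coefficients, and its proof borrows the induction on scales of Dyatlov and Jin [8]. Using such an estimate to bound an average of oscillatory integrals is Khalil's idea. Passing to conjugate parameters, as in Lemma 5, goes back to Garsia [10], and exceptional sets of dimension zero are familiar from Hochman [11]. The final coupling with restarts is standard; compare [15].

## 2 Preliminary results

### 2.1 Notation

Let $e=(1,\dots,1)^\top\in\mathbb R^n$, let $\Sigma$ be the standard simplex, and let $E=\{v:e^\top v=0\}$. We write $\|\cdot\|$ for the 1-norm and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Quotients of vectors are componentwise, and $d_{TV}$ is total variation distance. The positive constants $C$ and $\kappa$ may change from line to line. They never depend on the initial state.

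### 2.2 AIMD matrices

Consider one resource of capacity 1, with growth rates $\alpha\in(0,\infty)^n$ and decrease factors $\beta\in(0,1)^n$. Put $a=\alpha/e^\top\alpha$ and $\bar\beta=\max_i\beta_i$.

A *letter* is a subset $D$ of $F=\{1,\dots,n\}$, namely the set of agents that back off. The letter $F$ is the *full drop*. Let $B_D$ be diagonal, with entries $\beta_i$ for $i\in D$ and $1$ otherwise. If the allocation at a capacity event is $x\in\Sigma$, the next event occurs after time $\mathsf t(x,D)$ and has allocation $A_Dx$, where
$$\mathsf t(x,D)=\frac{e^\top(I-B_D)x}{e^\top\alpha},\qquad A_D=B_D+a\,e^\top(I-B_D).\tag{1}$$
The matrices $A_D$ are column stochastic and invertible. Let $x^*\in\Sigma$ be the fixed point of $A_F$.

For a word $w=D_1\cdots D_k$, put
$$A_w=A_{D_k}\cdots A_{D_1},\qquad \check A_w=A_{D_1}\cdots A_{D_k},\qquad \lambda(w)=\bar\beta^{\,\#\{j:D_j=F\}}.$$
We also write $\langle u,v\rangle=\sum_iu_iv_i/\alpha_i$.

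**Lemma 1.**

a) For $v\in E$, both $\|A_wv\|$ and $\|\check A_wv\|$ are at most $\lambda(w)\|v\|$. Also $\operatorname{osc}(\check A_w^\top u)\le\lambda(w)\operatorname{osc}u$.

b) Started from $x$, the word $w$ takes time $h(w)-\langle\check A_wa,x\rangle$, where $h(w)$ does not depend on $x$.

c) Suppose the indicator vectors of a family $\mathcal D$ of letters span $\mathbb R^n$. Then there is $\sigma>0$ such that for every $u$ some $D\in\mathcal D$ satisfies $|u^\top(A_Dx^*-x^*)|\ge\sigma\operatorname{osc}u$.

*Proof.* a) Put $\bar u=a^\top u$. The entries of $A_D^\top u$ are $\bar u+(B_D)_{ii}(u_i-\bar u)$. So the oscillation never increases, and $F$ contracts it by $\bar\beta$. The bounds on $E$ follow by duality.

b) For an event at time $t$, put $y=te-x/\alpha$. Then $t=a^\top y+1/e^\top\alpha$, and the letter $D$ replaces $y$ by $A_D^\top y+(I-B_D)e/e^\top\alpha$. Iterate this.

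c) We have $(I-B_F)x^*=\theta a$ with $\theta\neq0$. Hence
$$u^\top(A_Dx^*-x^*)=-\theta\sum_{i\in D}a_i(u_i-\bar u).\tag{2}$$
This vanishes for all $D\in\mathcal D$ only if $u$ is constant. Compactness gives $\sigma$. ∎

### 2.3 Nonresonant parameters

Nonresonance asks that the approximate relations among the matrices $A_w$ persist at some parameter value where these matrices expand. Let $\mathcal R_L$ consist of $e^\top$, the coordinate rows, and the rows of all matrices $A_w^{-1}-A_{w'}^{-1}$ with $|w|,|w'|\le L$.

**Definition 1.** The pair $(\alpha,\beta)$ is *nonresonant* if there are a field $\mathbb K$ with an absolute value and vectors $\hat a,\hat\beta\in\mathbb K^n$, with $e^\top\hat a=1$, $\hat a_i\ne0$ and $\hat\beta_i\ne1$, for which the following hold. A hat denotes evaluation at $(\hat a,\hat\beta)$ in place of $(a,\beta)$.

- (N1) There are $\mu_0>1$ and a norm $\|\cdot\|_*$ on $\{v\in\mathbb K^n:e^\top v=0\}$, equivalent to the maximum norm, such that $\|\hat A_Dv\|_*\ge\|v\|_*$ for all $D$ and $\|\hat A_Fv\|_*\ge\mu_0\|v\|_*$.
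- (N2) For all large $L$, every determinant $P$ of $n$ rows from $\mathcal R_L$ satisfies $e^{-L^4}|\hat P|\le|P|\le e^{L^4}|\hat P|$.

The condition involves neither the drop policy nor the window, and it is unchanged by rescaling $\alpha$.

## 3 Coupled resources without synchronisation

### 3.1 The model

There are $d$ resources $c=1,\dots,d$, with parameters $(\alpha_c,\beta_c)$. The notation of Section 2 applies to each. The state $\zeta$ stores, for every resource:

- the window $z_c\in\Sigma^N$ of allocations at its last $N$ capacity events, with average $\tilde x_c$;
- the allocation $x_c\in\Sigma$ at its next event;
- the time $\tau_c\in[0,\bar\tau]$ until that event, where $\bar\tau=\max_c1/e^\top\alpha_c$.

The momentary allocation is $x_c-\tau_c\alpha_c$. Let $\mathcal X$ be this compact state space. Its metric $\operatorname{dist}$ is the largest distance between corresponding allocations or clocks.

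All clocks run down at unit speed. When $\tau_c=0$, resource $c$ makes a *move*. The vector $x_c$ enters the window and the oldest entry leaves. A letter $D$ is then drawn with probability $\rho_{c,D}(\tilde x_1,\dots,\tilde x_d)$, and $(x_c,\tau_c)$ becomes $(A_{c,D}x_c,\mathsf t_c(x_c,D))$. Simultaneous moves are made in the order of the resource index.

Let $Z_t$ be the state at time $t$, after the moves in $[0,t)$, and let $x_c(t)$ be its $x_c$-component. This is a Markov process. We write $\mathbb P_\zeta$ for its law and $P_t$ for its semigroup.

**Assumption 1.** The policy is Lipschitz:
$$\sum_D|\rho_{c,D}(y)-\rho_{c,D}(y')|\le\Lambda\max_j\|y_j-y'_j\|.$$
Moreover, there is $p>0$ such that for each $c$ the letters with $\inf\rho_{c,D}\ge p$, called *admissible*, include $F$ and have indicator vectors spanning $\mathbb R^n$.

This holds, for example, if the agents back off independently with Lipschitz probabilities taking values in $(0,1)$.

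**Assumption 2.** Either (i) every pair $(\alpha_c,\beta_c)$ is nonresonant, or (ii) $N\ge N_0\Lambda$. The constant $N_0$ is fixed in the proof of Lemma 6 and depends only on $n,d,p$ and the $\alpha_c,\beta_c$.

Assumption 1 is in force from now on. We use three elementary facts throughout.

First, the $k$th move of each resource occurs by time $k\bar\tau$. Second, a full drop is followed by a pause that is bounded below, and each move is a full drop with conditional probability at least $p$. Hence
$$\mathbb P_\zeta(\text{more than $k$ moves in }[0,t])\le Ce^{-\kappa k}\qquad\text{for }k\ge C(t+1).\tag{3}$$
Third, there is $\kappa_0>0$ such that the word $w$ formed by the first $k$ letters of any resource satisfies
$$\mathbb P_\zeta\big(\lambda(w)>e^{-\kappa_0k}\big)\le e^{-\kappa_0k}.\tag{4}$$

Let $\mathcal T(s,t,\varepsilon)$ be the event that some move in $[s,t]$ is within time $\varepsilon$ of a move of another resource. We call this a *tie*. Let $\mathcal B(s,t,\varepsilon)$ be the event that there is such a tie or that some move is within $\varepsilon$ of $t$.

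**Lemma 2.** Let $\operatorname{dist}(\zeta,\zeta')\le\varepsilon\le1$. The processes started at $\zeta$ and $\zeta'$ can be coupled so that, outside an event of probability at most
$$C\varepsilon(t+1)+\mathbb P_\zeta(\mathcal T(0,t,C\varepsilon)),$$
the moves of the first process in $[0,t]$ are also the first moves of the second. With $\mathcal B$ in place of $\mathcal T$, they make the same moves in $[0,t)$ and $\operatorname{dist}(Z_t,Z_t')\le C\varepsilon$.

*Proof.* While the moves agree, Lemma 1 shows that allocations differ by at most $\varepsilon$ and event times by at most $C\varepsilon$. Different resources can therefore move next only at a tie of the first process. Otherwise the next letters can be made equal with probability at least $1-\Lambda\varepsilon$. By (3), the expected number of moves is at most $C(t+1)$. If no move is near $t$, both processes have made the same moves at time $t$. ∎

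### 3.2 A Fourier estimate

Let $w$ run through the initial words of resource $c$. The nested sets $\check A_w\Sigma$ shrink almost surely to a point $\ell_c$. By Lemma 1b, $\ell=(\ell_c)_c$ describes how the present allocations affect event times in the distant future.

Let $U=(\mathbb R^n/\mathbb Re)^d$, with norm $|u|=\max_c\operatorname{osc}u_c$, and write $u\cdot y=\sum_cu_c^\top y_c$. Tile $U$ by unit cubes $Q$ in fixed linear coordinates. Define
$$g_\zeta(u)=\mathbb E_\zeta\,e^{iu\cdot(\ell-x^*)}.$$

**Lemma 3.** The following hold, with constants independent of $\zeta$, $N$ and $\Lambda$.

a) For every $\eta\in(0,1)$ there are $q\geq2$ and $C$ such that
$$\sum_{Q\cap\{|u|\le R\}\ne\emptyset}\ \sup_Q|g_\zeta|^q\le CR^\eta\qquad(R\ge1).$$

b) There is $\gamma_0>0$ such that $\mathbb P_\zeta(|u\cdot\ell-r|\le\varepsilon|u|)\le C\varepsilon^{\gamma_0}$ for all $r\in\mathbb R$, $\varepsilon>0$ and $u\in(\mathbb R^n)^d$ with $|u|\neq0$.

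*Proof.* Let $V=(V_c)_c$ record the letters of the first $j$ moves, and let $\zeta_V$ be the state just after them. Put $\Gamma_Vu=(\check A_{V_c}^\top u_c)_c$ and $\lambda(V)=\max_c\lambda(V_c)$. Then $|\Gamma_Vu|\le\lambda(V)|u|$ and $\|\Gamma_V^{-1}\|\le C^j$. The Markov property gives
$$g_\zeta(u)=\mathbb E_\zeta X_V(u),\qquad X_V(u)=e^{iu\cdot(\check A_Vx^*-x^*)}\,g_{\zeta_V}(\Gamma_Vu).\tag{5}$$

Let $g^*(u)=\sup_{u'}|g(u')|/(1+|u-u'|)$. Each $g=g_\zeta$ is the Fourier transform of a measure on a fixed compact set. So $g=g*\psi$ for a fixed Schwartz function $\psi$, and differentiating gives
$$|g(u+v)-g(u)|\le C|v|\,g^*(u)\qquad(|v|\le1).\tag{6}$$

*Step 1: exceptional frequencies.* Take $j=M$ and put $Y_V(u)=g^*_{\zeta_V}(\Gamma_Vu)\ge|X_V(u)|$. Call $u$ *exceptional* if
$$\big(\mathbb E_\zeta Y_V(u)^2\big)^{1/2}<(1+\delta)|g_\zeta(u)|.$$
We claim that for each $L>1$ there are $M$ and $\delta$, independent of $\zeta$, such that no two exceptional frequencies satisfy $1<|u-u'|\le L$.

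Fix a small $\varepsilon>0$ and write $g=g_\zeta$. At an exceptional frequency, both $\mathbb E|X_V-g|^2$ and $\mathbb E(Y_V-|g|)^2$ are at most $\mathbb EY_V^2-|g|^2\le3\delta|g|^2$. Given $M$, choose $\delta$ with $3\delta p^{-M}\le\varepsilon^2$. Every record of probability at least $p^M$ then satisfies
$$|X_V-g|\le\varepsilon|g|,\qquad Y_V\le(1+\varepsilon)|g|.\tag{7}$$

Suppose $u,u'$ are exceptional and $v=u'-u$ satisfies $1<|v|\le L$. Choose $c$ with $\operatorname{osc}v_c>1$, and take the least $k$ with $\operatorname{osc}((A_F^\top)^kv_c)\le1$. This oscillation is bounded below by a constant, since $A_F$ is invertible, and $k\le C(1+\log L)$. By Lemma 1c there is an admissible $D$ for which
$$\theta=v_c^\top A_F^k(A_Dx^*-x^*)\quad\text{satisfies}\quad\sigma'\le|\theta|\le1,$$
where $\sigma'>0$ does not depend on $L$.

Consider two records of $M$ moves. In the first, all letters are $F$. In the second, all are $F$ except that letter $k+1$ of resource $c$ is $D$. Both have probability at least $p^M$. In both, every resource makes at least $\kappa M-C$ moves. So for large $M$ the letter $D$ does occur, and $\lambda(V)L\le\varepsilon$.

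The phase $v\cdot(\check A_Vx^*-x^*)$ equals $0$ for the first record and $\theta$ for the second. Thus (5), (6) and (7) give both
$$g(u')/g(u)=1+O(\varepsilon)\qquad\text{and}\qquad g(u')/g(u)=e^{i\theta}+O(\varepsilon),$$
with constants independent of $L$ and $M$. This is impossible for small $\varepsilon$, which proves the claim.

*Step 2: summation.* Let $d_U=\dim U$ and
$$\mathsf w(u)=(1+|u|)^{-\eta}(1+|u|/R)^{-d_U-1},\qquad\mathcal N=\sup_\zeta\sum_Q\sup_Q\big(|g_\zeta|^q\mathsf w\big)<\infty.$$
We have $\mathsf w(u)\le\mathsf w(\Gamma_Vu)$ and $\mathsf w(u)\le(1+|u-u'|)^{d_U+2}\mathsf w(u')$. By the second inequality, if $q\ge2d_U+3$ then replacing $g_\zeta$ by $g_\zeta^*$ increases $\mathcal N$ by at most a factor independent of $q$ and $R$.

Fix $m$. Let $L>1$ bound the diameter of $\Gamma_V^{-1}Q$ over all records of $m$ moves, and take $M,\delta$ from Step 1. Choose one point $u$ in each cube. We split the sum of $|g_\zeta(u)|^q\mathsf w(u)$ into three parts.

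- Points with $|u|<\bar\beta_c^{-m}$ for some $c$ contribute at most a constant $C_m$.
- A non-exceptional point satisfies $|g_\zeta(u)|^q\le(1+\delta)^{-q}\mathbb EY_V(u)^q$. Each cube contains at most $C^M$ of the images $\Gamma_Vu$. These points therefore contribute at most $C^M(1+\delta)^{-q}\mathcal N$.
- For the remaining points, use (5) with $j=m$ and Jensen's inequality. Here $\mathsf w(u)\le(2\lambda(V))^\eta\mathsf w(\Gamma_Vu)$. Exceptional points whose images share a cube are within $L$ of each other, hence within $1$. So at most $C$ of them do so, with $C$ independent of $m$ and $q$. They contribute at most $C\,\mathbb E_\zeta[\lambda(V)^\eta]\,\mathcal N$.

By (3) and (4), the last coefficient is at most $1/4$ for large $m$. Then choose $q$ so that the second coefficient is at most $1/4$. We obtain $\mathcal N\le2C_m$ for all $R$, which proves a).

For b), assume $|u|=1$ and $\varepsilon\le1$. Esseen's inequality, Hölder's inequality and a) with $\eta=1/2$ bound the probability by
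$$C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|g_\zeta(su)|\,ds\le C\varepsilon^{1/(2q)}.\qquad∎$$

### 3.3 Ties are rare

Define the concentration function
$$\mathsf m(k,r)=\sup\mathbb P_\zeta(\|A_wx-y\|\le r),$$
where $w$ consists of the first $k$ letters of resource $c$. The supremum is over $\zeta$, $c$, $x\in\Sigma$ and $y\in\mathbb R^n$. By the Markov property, $\mathsf m$ is nonincreasing in $k$. The next lemma reduces ties to concentration.

**Lemma 4.** Let $k,S\ge1$ and $0<\varepsilon\le1$.

a) For $t\ge\bar\tau(k+1)$, we have $\mathbb P_\zeta(\|x_c(t)-y\|\le r)\le Ck\,\mathsf m(k,r)+Ce^{-\kappa k}$.

b) For $t\ge S+\bar\tau(k+1)$, the probabilities of $\mathcal T(t,t+1,\varepsilon)$ and $\mathcal B(t,t,\varepsilon)$ are at most
$$Ce^{-\kappa S}+Ce^{CS}\big(k\,\mathsf m(k,Ce^S\varepsilon)+e^{-\kappa k}\big).$$

*Proof.* a) By the Markov property we may take $t=\bar\tau(k+1)$. By (3), resource $c$ has then drawn between $k$ and $Ck$ letters, outside probability $Ce^{-\kappa k}$. Sum over these values.

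b) We may assume that $S$ is large. Start the process afresh at $\zeta'=Z_{t-S}$. Outside probability $Ce^{-\kappa S}$, a tie involves moves of two resources $c,c'$ that are preceded by $j,j'\in[\kappa S,CS]$ letters. Fix $c,c',j,j'$; there are $O(S^2)$ choices.

For each pair $w$ of words of these lengths, the time difference $G_w(\zeta')$ between the two moves is affine in $\zeta'$ by Lemma 1b. Let
$$W(\zeta')=\{w:|G_w(\zeta')|\le\varepsilon\}.$$
This set is determined by the signs of at most $e^{CS}$ affine functions of $2n+2$ variables. It therefore takes at most $e^{CS}$ values.

Suppose $W(\zeta')=W(\zeta'')$. Put $u_c=(x_c'-x_c'')/\alpha_c$ and $u_{c'}=-(x'_{c'}-x''_{c'})/\alpha_{c'}$, with the other components zero. Then for some $r$,
$$|u\cdot\check A_wa-r|\le2\varepsilon\qquad\text{for all }w\in W(\zeta').$$
By (4), $|u\cdot(\ell-\check A_wa)|\le Ce^{-\kappa S}|u|$ outside probability $Ce^{-\kappa S}$. If $|u|\ge e^S\varepsilon$, Lemma 3b therefore gives $\mathbb P_{\zeta'}(w\in W(\zeta'))\le Ce^{-\kappa S}$.

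Since $\alpha_c^\top u_c=0$, we have $\|x_c'-x_c''\|\le C|u|$. Hence the states $\zeta'$ that violate this probability bound have $x_c'$ in a union of $e^{CS}$ balls of radius $Ce^S\varepsilon$. Now apply a). For a move near time $t$, use the same argument with the time of the second move replaced by the constant $S$. ∎

For nonresonant parameters we first obtain a weak bound on $\mathsf m$.

**Lemma 5.** Under Assumption 2(i) there is $b\in(0,1)$ such that $\mathsf m(k,e^{-2k^2})\le e^{-k^b}$ for all large $k$.

*Proof. Step 1: escape.* Fix a resource and let $w$ be its first $j$ letters. We show that, for $H\ge1$ and every $\hat x\in\mathbb K^n$ with $e^\top\hat x=1$,
$$\mathbb P_\zeta(|\hat A_w\hat x|_\infty\le H)\le CHe^{-\kappa j}.\tag{8}$$

By (N1), $\hat A_F$ has a fixed point $\hat x^*$ with $e^\top\hat x^*=1$. Identity (2) holds over $\mathbb K$ too. It shows that every letter other than $\emptyset$ and $F$ moves $\hat x^*$, and some such letter is admissible.

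Let $N_j=\|\hat A_w\hat x-\hat x^*\|_*$. Always $N_{j+1}\ge N_j-C$, and a full drop gives $N_{j+1}\ge\mu_0N_j$. So for a large $R$, the conditional mean of $1/N_{j+1}$ is at most $(1-\kappa)/N_j$ whenever $N_j\ge R$.

If $N_j<R$, an admissible word of fixed length raises $N_j$ above $2R$: move away from $\hat x^*$ if necessary, then use full drops. Thus $1/\max(N_j,R)$ is a supermartingale whose mean contracts by a fixed factor over a fixed number of steps. Markov's inequality gives (8).

*Step 2: transfer to $\mathbb K$.* Put $L=\lfloor k^{5^{-n-1}}\rfloor$, $L_i=L^{5^i}$ for $0\le i\le n+1$, and $\varepsilon=e^{-k^2}$. Suppose that $\mathsf m(k,\varepsilon^2)>e^{-L}$. After doubling the radius we may assume that the target $y$ lies in $\Sigma$.

For $1\le i\le n+1$, condition on the history up to letter $k-L_i$. This gives a state $\zeta_i$ and a set $W_i$ of words of length $L_i$ with $\mathbb P_{\zeta_i}(W_i)>e^{-L}$ and
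$$\|(A_w^{-1}-A_{w'}^{-1})y\|\le C^k\varepsilon^2\le\varepsilon\qquad(w,w'\in W_i).$$
Let $R_i$ be the set of rows of these difference matrices for $W_1,\dots,W_i$, with $R_0=\emptyset$. Put $H_i=ne^{2L_i^4}$. We claim that for $0\le i\le n$ there is $v_i\in\mathbb K^n$ with
$$e^\top v_i=1,\qquad|v_i|_\infty\le H_i,\qquad|\hat rv_i|\le\varepsilon H_i\quad(r\in R_i).\tag{9}$$

Give weight $1/\varepsilon$ to the rows of $R_i$ and weight $1$ to the coordinate rows. The weighted size of a determinant is its absolute value times the weights of its rows. Let $\Delta$ be the largest weighted size for $n$ of these rows. Let $\Delta'$ be the largest for $n-1$ of them together with $e^\top$.

Expand $e^\top$ in the weighted rows that attain $\Delta$. By Cramer's rule the coefficients are at most $\Delta'/\Delta$ in modulus, so $1=e^\top y\le n\Delta'/\Delta$. Condition (N2) now gives $\hat\Delta\le H_i\hat\Delta'$. Take the cofactor vector of the $n-1$ rows that attain $\hat\Delta'$, and normalise it by $e^\top v_i=1$. Each weighted row applied to $v_i$ has modulus at most $\hat\Delta/\hat\Delta'$, which is (9).

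*Step 3: a dimension count.* Let $C_1$ be a large constant. For each $i\le n$, some $r_i\in R_{i+1}$ satisfies $|\hat r_iv_i|\ge C_1^{-k}$. Otherwise, fix $w'\in W_{i+1}$ and put $\hat x=\hat A_{w'}^{-1}v_i$. Then $|\hat A_w\hat x-v_i|_\infty\le1$ for all $w\in W_{i+1}$. By (8), this gives $e^{-L}<CH_ie^{-\kappa L_i^5}$, which is false for large $L$.

The matrix $(\hat r_iv_j)_{0\le i,j\le n}$ has size $n+1$ and rank at most $n$. Its entries have modulus at most $C^k$, and its diagonal entries have modulus at least $C_1^{-k}$. By (9), the entries with $j>i$ have modulus at most $e^{k-k^2}$. The diagonal term therefore dominates its determinant, which cannot vanish. This contradiction proves the lemma. ∎

The weak bound can be amplified to a power law. The same argument handles long windows.

**Lemma 6.** Under Assumption 2 there are $K_0,\gamma>0$ such that, for $0<r<1/2$ and $t\ge s\ge K_0\log(1/r)$,
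$$\mathbb P_\zeta(\|x_c(t)-y\|\le r)\le Cr^\gamma,\qquad\mathbb P_\zeta(\mathcal B(s,t,r))\le C(t-s+1)r^\gamma.\tag{10}$$

*Proof.* It suffices to prove
$$\mathsf m(k,e^{-Ck})\le Ce^{-\kappa k}.\tag{11}$$
Indeed, (10) then follows from Lemma 4, with $k$ a small multiple of $\log(1/r)$ and $S$ a small multiple of $k$.

*Step 1: a criterion at one scale.* Fix a resource $c$ and an integer $T\ge2$ with $r_T:=e^{-\kappa_0T}\le1/(8T)$. Let $\mathbb P^T_\zeta$ be the law of the first $T$ letters of $c$, and let $\zeta_1$ be the state just after them. Suppose that a finite set $\mathcal P$ of laws on words of length $T$ satisfies, for all $\zeta$ and $y$,
$$\mathbb E_\zeta\min_{\nu\in\mathcal P}d_{TV}(\mathbb P^T_{\zeta_1},\nu)\le\frac1{16T},\qquad\sum_{\nu\in\mathcal P}\nu(\|A_wa-y\|\le3r_T)\le4^{-n-3}.\tag{12}$$
We show that (11) follows.

Cut the letters of $c$ into blocks $w^1,\dots,w^k$ of length $T$, and let $\mathcal F_i$ be the history of the whole system through block $i$. Put $\bar\nu=2\sum_{\nu\in\mathcal P}\nu$. Call block $i$ *good* if $\lambda(w^i)\le r_T$ and the conditional probability of the word $w^i$ given $\mathcal F_{i-1}$ is at most $\bar\nu(w^i)$.

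Any two laws satisfy $\nu'\{w:\nu'(w)>2\nu(w)\}\le2d_{TV}(\nu',\nu)$. So by (4) and (12), for $i\geq2$, block $i$ is bad with probability at most $1/(4T)$ given $\mathcal F_{i-2}$. Apply the binomial tail bound separately to even and odd $i$. Outside probability $Ce^{-\kappa k}$, at most $k/T$ blocks are bad.

Let $C_2\ge1$ bound all $\|A_D^{-1}\|$, and suppose that $\|A_{w^k}\cdots A_{w^1}x-y\|\le r_TC_2^{-kT}$. Then every good block satisfies
$$\|A_{w^i}a-y_i\|\le3r_T,\qquad y_i=(A_{w^k}\cdots A_{w^{i+1}})^{-1}y.\tag{13}$$

Fix the set of bad indices. A given sequence of words occurs, with all other blocks good, with probability at most $\prod_{i\text{ good}}\bar\nu(w^i)$. Sum over $w^1$ first, then $w^2$, and so on. Since $y_i$ depends only on later words, (12) and (13) bound each good factor by $4^{-n-2}$. Each bad factor is at most $2^{nT}$, the number of words. Summing over the sets of at most $k/T$ bad indices gives at most
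$$2^k\cdot4^{-(n+2)k/2}\cdot2^{nk}=2^{-k}.$$
Since $\mathsf m$ is monotone, (11) follows.

*Step 2: nonresonant parameters.* Let $\delta=\exp(-T^{b/4})$, and let $\mathcal P$ consist of the laws $\mathbb P^T_\omega$ for $\omega$ in a $\delta$-net of $\mathcal X$ with at most $\delta^{-C}$ points. Lemma 5 with $k=\lfloor T^{1/3}\rfloor$ bounds the sum in (12) by $\delta^{-C}e^{-k^b}$. This tends to zero as $T\to\infty$.

By (3), the $T$th letter is drawn after time $\kappa T$, outside probability $Ce^{-\kappa T}$. Lemma 2 then bounds the expectation in (12) by
$$CT\delta+Ce^{-\kappa T}+\mathbb P_\zeta\big(\mathcal T(\kappa T,2\bar\tau T,C\delta)\big).$$
Apply Lemmas 4b and 5 on each unit interval, with $k=\lfloor T^{b/12}\rfloor$ and $S=k^{b/2}$. The last probability is at most $CT\exp(-T^{\kappa})$. So (12) holds for large $T$.

*Step 3: long windows.* Consider the probability vectors on letters that give mass at least $p$ to each admissible letter. Take a $1/(32T^2)$-net of them in total variation, with at most $T^C$ points. Let $\mathcal P$ consist of the corresponding product laws.

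Under a product law, $A_wa$ and $\check A_wa$ have the same distribution. Apply Lemma 3b to a single resource with a constant policy, and use (4). The sum in (12) is then at most $CT^Ce^{-\kappa T}$. Fix $T$ so that this is small enough; the choice does not involve $N$ or $\Lambda$.

Each move changes an average by at most $2/N$, and the expected number of moves during $T$ letters of $c$ is at most $CT$. So for every state $\zeta'$,
$$\min_{\nu\in\mathcal P}d_{TV}(\mathbb P^T_{\zeta'},\nu)\le\frac1{32T}+\frac{C\Lambda T^2}{N}.$$
Thus (12) holds once $N\ge N_0\Lambda$, with $N_0=32CT^3$. ∎

### 3.4 Coupling the clocks

Assumption 2 is in force from now on. The next lemma replaces the missing contraction.

**Lemma 7.** There are $K\ge K_0$ and $\gamma'>0$ with the following property. Let $\varepsilon$ be small, $t=K\log(1/\varepsilon)$ and $\operatorname{dist}(\zeta,\zeta')\le\varepsilon$. Then the laws of $Z_t$ and $Z_t'$ have a coupling with
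$$\mathbb P\big(\operatorname{dist}(Z_t,Z'_t)>\varepsilon^2\big)\le C\varepsilon^{\gamma'}+C\,\mathbb P_\zeta(\mathcal B(0,t,C\varepsilon)).$$

*Proof.* Write a state as $(\mathbf x,\tau)$, where $\mathbf x$ collects all the allocations. We use $J+1$ time blocks of length $T=K_1\log(1/\varepsilon)$, so that $K=(J+1)K_1$. The constants $J$ and $K_1$ are chosen at the end, with $K_1$ last.

*Step 1: reduction to high frequencies.* By Kantorovich duality for the metric $\min(1,\varepsilon^{-2}\operatorname{dist})$, it suffices to bound $|P_t\varphi(\zeta)-P_t\varphi(\zeta')|$ for $\varphi$ with values in $[0,1]$ and Lipschitz constant $\varepsilon^{-2}$. Extend $\varphi$ to all $\tau\in\mathbb R^d$, with the same bounds and with support within distance $1$ of $\mathcal X$.

Take a Schwartz function on $\mathbb R^d$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $\varphi_r$ be the convolution of $\varphi$, in $\tau$, with this function at scale $r$. Then
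$$\varphi=\varphi_{\sqrt\varepsilon}+\phi+O(\varepsilon),\qquad\phi=\varphi_{\varepsilon^3}-\varphi_{\sqrt\varepsilon}.$$

The function $\varphi_{\sqrt\varepsilon}$ is bounded, $C\varepsilon^{-1/2}$-Lipschitz in $\tau$ and $C\varepsilon^{-2}$-Lipschitz in $\mathbf x$. When the coupling of Lemma 2 succeeds, the clocks differ by at most $C\varepsilon$, and the allocations differ by at most $Ce^{-\kappa t}$ in mean. So $\varphi_{\sqrt\varepsilon}$ satisfies the required bound when $K_1$ is large.

The function $\phi$ is bounded and $C\varepsilon^{-2}$-Lipschitz. Its Fourier transform in $\tau$ is bounded and supported in $\varepsilon^{-1/2}\le|\xi|\le2\varepsilon^{-3}$. It remains to prove
$$\sup_\zeta|P_t\phi(\zeta)|\le C\varepsilon^{\gamma'}.\tag{14}$$

*Step 2: cancellation between two blocks.* Let $V',V$ be independent records of the letters drawn in $[0,T)$, from initial states $\omega',\omega\in\mathcal X$. Let $x(V')$ be the $x$-part of the state at time $T$ in the first run. For $\varepsilon^{-1/2}/2\le|\xi|\le3\varepsilon^{-3}$, let $\mathcal K$ be the operator between the $L^2$ spaces of the two laws with kernel
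$$\exp\Big(-i\sum_c\xi_c\langle\check A_{V_c}a_c,\,x_c(V')\rangle\Big).\tag{15}$$
We claim that $\|\mathcal K\|\le C\varepsilon^{\gamma_1}$ for large $K_1$, with $\gamma_1>0$ independent of $K_1$.

The kernel of $\mathcal K\mathcal K^*$ at $(V',V'')$ has modulus at most $|g_\omega(u)|+C|\xi|e^{-\kappa T}$, where
$$u_c=\xi_c\,\big(x_c(V')-x_c(V'')\big)/\alpha_c,\qquad|u|\le C|\xi|.$$
Fix $V'$, and choose $c$ with $|\xi_c|$ maximal. The event $u\in Q$ confines $x_c(V'')$ to a ball of radius $C/|\xi|$. By (10), it has probability at most $C|\xi|^{-\gamma}$. We may assume $\gamma\le1$. Jensen's inequality and Lemma 3a, with $\eta=\gamma/2$, give
$$\mathbb E_{V''}|g_\omega(u)|\le\Big(C|\xi|^{-\gamma}\sum_{Q\cap\{|u|\le C|\xi|\}\neq\emptyset}\sup_Q|g_\omega|^q\Big)^{1/q}\le C|\xi|^{-\gamma/(2q)}.$$
Schur's test proves the claim, with $\gamma_1=\gamma/(8q)$.

*Step 3: making the blocks independent.* Regard $\mathcal X$ as a subset of $\mathbb R^{d_0}$. Put $\delta=\varepsilon^{\eta_0}$, where $\eta_0=\min(1/8,\gamma_1/(2d_0))$. Take a partition of unity on $\mathbb R^{d_0}$ by translates of one smooth nonnegative bump at scale $\delta$. Keep the bumps whose supports meet $\mathcal X$. Label each as $\chi_\omega$ by a point $\omega\in\mathcal X$ of its support. There are at most $C\delta^{-d_0}$ of them.

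For a record $V$, let $\Phi_V$ be the affine map that applies its letters to each resource and then subtracts $T$ from each clock. The true kernel is $P_Tf(Y)=\mathbb E_Yf(\Phi_VY)$. Define the sub-Markov kernel
$$\tilde Pf(Y)=\sum_\omega\chi_\omega(Y)\,\mathbb E_\omega f(\Phi_VY).$$
It draws the letters as if the state were $\omega$, but applies them to $Y$. For $Y\in\mathcal X$, Lemma 2 gives
$$|(P_T-\tilde P)f(Y)|\le C\|f\|_\infty\big(T\delta+\mathbb P_Y(\mathcal B(0,T,C\delta))\big).$$
Replace the last $J$ transitions one at a time, and use (10) at the times $T,2T,\dots,JT$. This yields
$$|P_t\phi-P_T\tilde P^J\phi|\le CT\delta^\gamma.\tag{16}$$

Now
$$\tilde P^J\phi(Y_1)=\sum_{\omega_1,\dots,\omega_J}\mathbb E\Big[\phi(Y_{J+1})\prod_{j=1}^J\chi_{\omega_j}(Y_j)\Big],\qquad Y_{j+1}=\Phi_{V^j}Y_j.\tag{17}$$
In each term the records $V^j$ are independent, with laws determined by the $\omega_j$.

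*Step 4: estimating one term of (17).* Replace the allocations in $Y_{j+1}$ by those of $\Phi_{V^j}\omega_j$, which depend on $V^j$ alone. Recompute the clocks from these allocations by Lemma 1b. By Lemma 1a and (4), the states change by at most $Ce^{-\kappa T}$ in mean. So the term changes by at most $C\varepsilon^{-2}e^{-\kappa T}$.

Next write $\chi_{\omega_j}(Y)=\int\hat\chi_{\omega_j}(\mu_j)e^{i\mu_j\cdot Y}d\mu_j$. We have $\|\hat\chi_{\omega_j}\|_{L^1}\le C$, and the frequencies $|\mu_j|>\delta^{-2}$ contribute $O(\delta^k)$ for every fixed $k$. Discard them. Also expand $\phi$ in its clock frequencies $\xi$.

For fixed $\xi,\mu_1,\dots,\mu_J$, Lemma 1b shows that the integrand is a product of two kinds of factors. There are bounded functions of single records $V^j$. There is also, for each $j=2,\dots,J$, a kernel (15) linking $V^{j-1}$ to $V^j$. Its frequency is $\xi$ plus the clock components of $\mu_{j+1},\dots,\mu_J$.

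Since $\delta^{-2}\le\varepsilon^{-1/4}$, these frequencies lie in the range of Step 2. By independence, the expectation is bounded by a constant times the product of the operator norms, hence by $C\varepsilon^{\gamma_1(J-1)}$. Integrating over the frequencies and summing over the $\omega_j$ gives
$$|\tilde P^J\phi|\le C\delta^{-d_0J}\big(\varepsilon^{-2}e^{-\kappa T}+\delta^k+\varepsilon^{-3d+\gamma_1(J-1)}\big).$$

Here $\delta^{-d_0J}\le\varepsilon^{-\gamma_1J/2}$. Choose $J$, then $k$, then $K_1$ so large that the right side is at most $C\varepsilon$. Together with (16), this proves (14). ∎

To start the iteration, two copies of the flow must first be brought close together.

**Lemma 8.** There is $\zeta^*\in\mathcal X$ with the following properties.

a) For each integer $t\ge1$, we have $\mathbb P_{\zeta^*}(\mathcal B(0,t,\varepsilon))\to0$ as $\varepsilon\to0$.

b) For each $\varepsilon>0$ there are $t_*,p_*>0$ such that $\mathbb P_\zeta(\operatorname{dist}(Z_{t_*},\zeta^*)\le\varepsilon)\ge p_*$ for all $\zeta$.

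*Proof.* Let $T_c=\mathsf t_c(x_c^*,F)$. In $\zeta^*$, let every allocation of resource $c$ be $x_c^*$, and let its clock be $\tau_c^*\in(0,T_c)$. Each possible move time is $\tau^*_c$ plus a number from a fixed countable set. So for almost every $\tau^*$, no two resources can move simultaneously and no move can occur at an integer time. This gives a).

For b), fix a resource. Let $\Theta(x,w)$ be the limit, as $k\to\infty$, of the time taken by $wF^k$ from $x$, minus $(|w|+k)T_c$. The convergence is geometric. Lemma 1b gives
$$\Theta(x,wF^jw')=\Theta(x,w)+\Theta(x^*,w')-\big\langle\check A_{w'}x^*-x^*,\ A_F^j(A_wx-x^*)\big\rangle.\tag{18}$$

Let $G$ be the closure in $\mathbb R/T_c\mathbb Z$ of the values $\Theta(x^*,w)$ over admissible words. By (18) with $j\to\infty$, the set $G$ is closed under addition. It is therefore a closed subgroup.

Choose an admissible $D$ with $v=A_Dx^*-x^*\ne0$. By (18) with $w=w'=D$, the group $G$ contains $\langle v,A_F^jv\rangle$ for all $j$. On $E$ we have $\langle v',A_Fv\rangle=\sum_i\beta_iv_i'v_i/\alpha_i$, so $A_F$ is self-adjoint and positive definite there. These numbers are thus positive and tend to zero. Hence $G$ is the whole circle.

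Choose finitely many admissible words $w'$ whose values $\Theta(x^*,w')$ are sufficiently dense, and choose $j$ large. By (18), from any initial state one of the sequences $F^jw'FF\cdots$ brings the late event times as close as we wish to any prescribed value modulo $T_c$. Its allocations converge to $x_c^*$.

So for a fixed large $t_*$ we can prescribe admissible letters for every resource that bring $Z_{t_*}$ within $\varepsilon$ of $\zeta^*$. Their number is bounded uniformly in $\zeta$. Each is drawn with conditional probability at least $p$, whatever the order of the moves. ∎

### 3.5 Exponential mixing of the unsynchronised flow

Let $\|\varphi\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $\varphi$.

**Theorem 9.** Consider $n\ge2$ agents and $d\ge1$ unsynchronised resources with window length $N\ge1$, under Assumptions 1 and 2. The flow has a unique invariant probability measure $\pi$, and the following hold.

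a) There are $C,\kappa>0$ such that, for all $\zeta\in\mathcal X$, $t\ge0$ and Lipschitz $\varphi$,
$$\Big|\mathbb E_\zeta\varphi(Z_t)-\int\varphi\,d\pi\Big|\le Ce^{-\kappa t}\|\varphi\|_{\rm Lip}.$$

b) For every $\zeta$ and every continuous $\varphi$, almost surely $t^{-1}\int_0^t\varphi(Z_s)\,ds\to\int\varphi\,d\pi$. The average of any continuous function of the window $z_c$ over the first $k$ capacity events of resource $c$ also converges almost surely, to a constant independent of $\zeta$.

c) There is $C'$ such that, for every $\zeta$ and $t\ge1$, the left side in a) is at least $e^{-C't}$ for some $\varphi$ with $\|\varphi\|_{\rm Lip}\le1$.

*Proof.* Put $t_j=2^jt_0$ and $\varepsilon_j=e^{-t_j/K}$, so that $\varepsilon_{j+1}=\varepsilon_j^2$. Suppose two copies of the flow are within $\varepsilon_0$ at time $t_0$. Whenever they are within $\varepsilon_j$ at time $t_j$, apply Lemma 7 on $[t_j,t_{j+1}]$.

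The first copy has the law of the flow at these times. So by (10), the probability that stage $j$ is reached and fails is at most
$$C\varepsilon_j^{\gamma'}+Ct_j\varepsilon_j^\gamma\le Ce^{-\kappa t_j}.\tag{19}$$
Fix an integer $t_0$ so large that these bounds sum to at most $1/4$.

By Lemmas 8a and 2, two copies started close enough to $\zeta^*$ can be coupled to be within $\varepsilon_0$ at time $t_0$, with probability at least $3/4$. By Lemma 8b, two independent copies from arbitrary states are both this close to $\zeta^*$ at a time $t_*$, with probability at least $p_*^2$. All the laws being coupled have countable support, so no measurability problem arises.

Run these attempts in succession, and let $\varsigma$ be the time of the first failure. Then $\mathbb P(\varsigma=\infty)\ge p_*^2/2$, and (19) gives exponential tails on $\{\varsigma<\infty\}$. So for small $\kappa_1>0$, uniformly in the two initial states,
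$$\mathbb E[e^{\kappa_1\varsigma};\varsigma<\infty]\le1-p_*^2/4.\tag{20}$$

Let $\|\varphi\|_{\rm Lip}\le1$ and $\Omega(t)=\sup P_t\varphi-\inf P_t\varphi$. Suppose $t_*+t_j\le t<t_*+t_{j+1}$, and run the coupling until time $t_*+t_j$. If it has failed, the Markov property bounds the remaining difference by $\Omega(t-\varsigma)$. If not, use Lemma 2 for the remaining time. By (10), this case contributes at most $Ct_j\varepsilon_j^\gamma\le Ce^{-\kappa t}$. Thus
$$\Omega(t)\le\sup_{\zeta,\zeta'}\mathbb E[\Omega(t-\varsigma);\varsigma\le t]+Ce^{-\kappa t}.$$
Take $\kappa_1\le\kappa$. By (20), $\sup_{s\le t}e^{\kappa_1s}\Omega(s)$ is bounded independently of $t$.

The intervals $[\inf P_t\varphi,\sup P_t\varphi]$ are nested. So $P_t\varphi$ converges to a constant, which defines a probability measure $\pi$. This proves a).

The semigroup need not be Feller, so invariance requires an argument. Let $\Psi$ be a bounded function such that, for a fixed $s$,
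$$|\Psi(\zeta)-\Psi(\zeta')|\le C\big(\varepsilon+\mathbb P_\zeta(\mathcal B(0,s,C\varepsilon))\big)^{1/2}\quad\text{whenever }\operatorname{dist}(\zeta,\zeta')\le\varepsilon.\tag{21}$$
By a) and duality, $Z_t$ can be coupled with a sample from $\pi$ so that their mean distance is at most $Ce^{-\kappa t}$. Take $\varepsilon=e^{-\kappa_2t}$ with $\kappa_2$ small, and use (10). We obtain
$$\sup_\zeta\Big|P_t\Psi(\zeta)-\int\Psi\,d\pi\Big|\le Ce^{-\kappa t}.\tag{22}$$
By Lemma 2, $\Psi=P_s\varphi$ satisfies (21). Hence $\int P_s\varphi\,d\pi=\lim_tP_{t+s}\varphi=\int\varphi\,d\pi$, so $\pi$ is invariant. Uniqueness follows from a).

For b), it suffices to treat nonnegative Lipschitz functions. Let $H_j$ be either the time integral over $[j,j+1)$ or the sum over the capacity events of $c$ in that interval. By (3), the $H_j$ have bounded second moments.

We claim that $\mathbb E_\zeta H_j$ converges exponentially fast to a constant $\bar H$, uniformly in $\zeta$. For integrals this follows from a). For sums it follows from (22), because $\Psi(\zeta)=\mathbb E_\zeta H_0$ satisfies (21) by Lemma 2 and the Cauchy–Schwarz inequality.

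The Markov property now gives $\mathbb E_\zeta\big(\sum_{j<k}(H_j-\bar H)\big)^2\le Ck$. Borel–Cantelli along the squares, together with monotonicity, yields $k^{-1}\sum_{j<k}H_j\to\bar H$ almost surely. For event averages, divide by the same statement for the function $1$, whose limit is positive.

For c), by (3) the allocation $x_1(t)$ lies in a deterministic set $S_t$ of at most $e^{Ct}$ points, with probability at least $3/4$. The first bound in (10) passes to $\pi$. So for a suitable $r=e^{-C''t}$, the event that $x_1$ is within $r$ of $S_t$ has $\pi$-measure at most $1/4$. The function $\frac12\max(r-\operatorname{dist}(x_1,S_t),0)$ gives a difference of at least $r/4$. ∎

**Comment.** Theorem 9 concerns a different algorithm from the theorem of [9], which assumes a Lipschitz policy and positivity of the full drop only. Without synchronisation, that is not enough for convergence. If only full drops occur, a flow started at $x^*$ has periodic clocks. On the other hand, we impose no condition on the relative speeds of the resources, which may even be identical.

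## 4 Examples of nonresonant parameters

**Proposition 10.**

a) Fix any $\alpha\in(0,\infty)^n$ and $\beta^0\in(0,1]^n$. Then $(\alpha,s\beta^0)$ is nonresonant for all $s\in(0,1)$ outside a set of Hausdorff dimension zero.

b) Suppose the $\beta_i$ are rational and their reduced denominators share a prime factor, as when all $\beta_i=1/2$. Then $(\alpha,\beta)$ is nonresonant for almost every $\alpha$.

c) Suppose the $\alpha_i$ are positive integers and the $\beta_i$ all equal one rational number, whose reduced denominator has a prime factor larger than $e^\top\alpha$. Then $(\alpha,\beta)$ is nonresonant.

*Proof.* There are at most $e^{CL}$ determinants in (N2). Each is a polynomial in $(a,\beta)$, of degree at most $CL$ and with integer coefficients of modulus at most $e^{CL}$, divided by a product of at most $CL$ factors $\det A_D$. Once (N1) holds, such products have modulus $e^{O(L)}$ at both parameter values. So it suffices to compare the numerators.

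a) Regard the numerators as polynomials in $s$. Those that are not identically zero have at most $e^{CL}$ complex roots in total. Exclude every $s>0$ that lies within $e^{-L^2}$ of such a root for infinitely many $L$. The excluded set has Hausdorff dimension zero.

Take $\mathbb K=\mathbb R$, $\hat a=a$ and $\hat\beta=\hat s\beta^0$, where $\hat s$ is not excluded and all $\hat\beta_i>1$. If $s$ is not excluded, factorisation shows that each nonzero numerator has values at $s$ and $\hat s$ whose ratio has modulus $e^{O(L^3)}$. This gives (N2).

For (N1), use $\|v\|_*=\operatorname{osc}(v/a)$. The vector $(\hat A_Dv)/a$ differs from $\hat B_D(v/a)$ by a constant vector. For $v\in E$, the range of the entries of $v/a$ contains $0$. So the oscillation cannot decrease, and $F$ increases it by a factor of at least $\min_i\hat\beta_i$.

b), c) Let $\mathfrak p$ be the prime in question and put $\hat\beta=\beta$. In c), take $\mathbb K=\mathbb Q$ with the $\mathfrak p$-adic absolute value and $\hat a=a$. In b), take $\mathbb K=\mathbb Q(X_1,\dots,X_{n-1})$ and $\hat a=(X_1,\dots,X_{n-1},1-\sum X_i)$. Here we use the Gauss absolute value, which assigns to a polynomial the largest $\mathfrak p$-adic absolute value of its coefficients.

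In both cases $|\hat a_i|=1$, $|\hat\beta_i|>1$, and $|e^\top\hat B_D^{-1}\hat a|=\max_i|(\hat B_D^{-1})_{ii}|$ for every $D$. When $e^\top v=0$,
$$\hat A_D^{-1}v=\hat B_D^{-1}\Big(v-\frac{e^\top\hat B_D^{-1}v}{e^\top\hat B_D^{-1}\hat a}\,\hat a\Big).$$
The ultrametric inequality now gives (N1) for the maximum norm.

Multiply each numerator by an integer of size $e^{O(L)}$ to clear denominators. In c) the result is an integer of modulus at most $e^{CL}$. Unless it vanishes, both of its absolute values are $e^{O(L)}$, and (N2) follows.

In b) the result is an integer polynomial $P$ in $a_1,\dots,a_{n-1}$, of degree at most $k\le CL$. If $P\neq0$, its Gauss absolute value lies in $[e^{-CL},1]$, and $|P(a)|\le e^{CL}$. It remains to bound $|P(a)|$ below.

The polynomial is nonzero at some point of the grid $\{0,1/k,\dots,1\}^{n-1}$, so $\sup_{[0,1]^{n-1}}|P|\ge k^{-k}$. The Brudnyi–Ganzburg inequality [4] states that, for measurable $S\subset[0,1]^{n-1}$ of volume $|S|>0$,
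$$\sup_{[0,1]^{n-1}}|P|\le\big(4(n-1)/|S|\big)^k\sup_S|P|.$$
Hence $\{|P|<e^{-L^3}\}$ has volume at most $Ce^{-\kappa L^2}$. Borel–Cantelli gives (N2) for almost every $a$. ∎

## 5 Conclusions and Future Work

Under Assumptions 1 and 2, coupled AIMD networks need no synchronisation to be uniquely ergodic, and they forget their initial state at an exponential rate. The remaining case is that of resonant parameters with short windows. For instance, when all growth rates are equal and all decrease factors are $1/2$, our examples do not apply and we rely on the long-window condition. Assumption 2 enters only through the concentration bound (11), so a proof of that bound for all parameters would remove it. It would also be useful to know how the mixing rate depends on $N$ and $n$.

## References

[1] S. E. Alam, F. Wirth, J. Y. Yu, R. Shorten. The convergence of finite-averaging of AIMD for distributed heterogeneous resource allocations. arXiv:2001.08083, 2020.

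[2] S. E. Alam, F. Wirth, J. Y. Yu. Multi-resource allocation for federated settings: a non-homogeneous Markov chain model. arXiv:2104.12828, 2021.

[3] M. F. Barnsley, S. G. Demko, J. H. Elton, J. S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.* 24:367–394, 1988.

[4] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7:345–356, 1973.

[5] O. Butterley, P. Eslami. Exponential mixing for skew products with discontinuities. arXiv:1405.7008, 2014.

[6] M. Corless, C. King, R. Shorten, F. Wirth. *AIMD Dynamics and Distributed Resource Allocation.* SIAM, 2016.

[7] D. Dolgopyat. On decay of correlations in Anosov flows. *Ann. of Math.* 147:357–390, 1998.

[8] S. Dyatlov, L. Jin. Dolgopyat's method and the fractal uncertainty principle. *Anal. PDE* 11:1457–1485, 2018.

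[9] P. Ferraro, J. Y. Yu, R. Ghosh, S. E. Alam, J. Marecek, F. Wirth, R. Shorten. On unique ergodicity of coupled AIMD flows. arXiv:2209.13273, 2022.

[10] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* 102:409–432, 1962.

[11] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180:773–822, 2014.

[12] O. Khalil. Exponential mixing via additive combinatorics. arXiv:2305.00527, 2023.

[13] M. Tsujii. On the Fourier transforms of self-similar measures. *Dyn. Syst.* 30:468–484, 2015.

[14] F. Wirth, S. Stüdli, J. Y. Yu, M. Corless, R. Shorten. Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and optimisation. *J. ACM* 66(4):24, 2019.

[15] L.-S. Young. Recurrence times and rates of mixing. *Israel J. Math.* 110:153–188, 1999.
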